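# Group Replacement of Many Identical Components: A Scalar Bound and Uniformly Near-Optimal Rules

Claude

*Autonomous unpublished manuscript*

*Abstract*—**This paper gives an asymptotic solution of the group preventive replacement problem for $m$ identical, independent components with a nondecreasing failure rate and a fixed cost per intervention. One scalar differential equation yields a guaranteed lower bound on the optimal cost in every state. It also yields a monotone rule whose cost is at most $1+1.061/\sqrt m$ times this bound. The guarantee holds for all such lifetime laws and all positive costs, both for the long-run average cost and for the discounted cost of a new system.**

**Average-cost examples, whose data vary with $m$, show that the order $1/\sqrt m$ is exact for the bound and for the rule. They also show that the usual opportunistic policies with a single age limit can stay 5 percent above the optimum, however large $m$ is.**

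## I. Introduction

THIS paper is concerned with the optimal replacement of many identical components which age independently and share a fixed intervention cost. Each failure forces an intervention, during which working components can be replaced without paying the fixed cost again.

Haurie and L'Ecuyer [10] formulated this problem as a discrete event dynamic program with $m-1$ continuous state variables, and solved it numerically for $m=3$. Their study exposes three difficulties. The grid grows very rapidly with $m$. The guaranteed error bounds are so loose that estimates have to be used instead. Finally, as they had observed in [9], the optimal policy is not monotone: an older system may call for fewer replacements. Özekici [14] has studied the structure of optimal policies in a related model.

Much of the literature, surveyed in [8], therefore optimizes within a prescribed class of rules. The $(n,N)$ policies go back to Radner and Jorgenson [15]; they replace a component at any intervention after age $n$, and at age $N$ at the latest. Van der Duyn Schouten and Vanneste [20] found them numerically close to optimal for two components. Berg and Epstein [5] and Archibald and Dekker [2] studied modified block replacement. Dekker and Roelvink [7] and Sheu and Jhang [17] considered rules which renew the whole group.

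Other approaches use decomposition [22], rollout [18], stochastic programming [12], [23], or one-step lookahead [11]. To our knowledge, none of these works shows that a rule approaches the optimum over *all* policies as $m$ grows, uniformly in the data.

Uniformity is the essential point. Grouping matters most when the fixed cost is comparable to the price of many components. One failure may then trigger the renewal of the entire system, so the randomness does not average out as it does in the theory of weakly coupled systems [1], [21].

We show that the problem is nevertheless one-dimensional, up to a relative error of $1.061/\sqrt m$. The main idea is to control one component as if all the others always had its own age. A rearrangement inequality turns this fiction into a rigorous lower bound, and one of two classical rules always comes close to that bound. Both rules are monotone. For the average cost, or for the discounted cost of a new system, the nonmonotonicity found in [9], [10] is thus worth only a vanishing fraction of the cost.

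Section II defines the model and Section III gives the lower bound. Section IV contains the algorithm and the main theorem. Section V shows that the rate is sharp and that $(n,N)$ policies have no such guarantee. Section VI returns to the numerical example of [10]. The proofs are in the Appendix.

## II. The Group Replacement Model

The system has $m\ge2$ positions, each holding one component. Lifetimes are independent, with survival function
$$\bar F(a)=\exp\Big(-\int_0^a\lambda(s)\,ds\Big),\qquad 0\le a<L\le\infty .$$

*Assumption 2.1:* The failure rate $\lambda:[0,L)\to[0,\infty)$ is nondecreasing and right-continuous, and $\int_0^L\lambda=\infty$.

A failure is observed at once and causes an intervention, at which the failed component must be replaced. The controller may also make a *planned* intervention at any time. At either kind of intervention, any set of working components may be replaced preventively. Replacements take no time.

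An intervention costs $K>0$, each replaced component costs $r>0$, and each failure costs a further $f>0$. These are the costs $c_i,c_r,c_f$ of [10]. We put
$$c\triangleq K+r+f,\qquad b\triangleq r+K/m. \tag{1}$$

A policy $\mu$ is any nonanticipative, possibly randomized, rule which makes finitely many interventions in bounded time. Let $\rho\ge0$ be the discount rate. The *rate* of a stream whose cumulative amount at time $t$ is $C(t)$ is
$$\rho\,\mathbb E\int_{[0,\infty)}e^{-\rho t}\,dC(t)\quad\text{if }\rho>0,\qquad \limsup_{t\to\infty}\frac{\mathbb E\,C(t)}{t}\quad\text{if }\rho=0. \tag{2}$$

Let $J_\mu(x)$ be the cost rate of $\mu$ from the initial ages $x=(x_1,\dots,x_m)$, and let $J^*(x)\triangleq\inf_\mu J_\mu(x)$. For $\rho>0$, the optimal discounted cost is $J^*(x)/\rho$. We omit the argument when the system is new, that is, when $x=0$.

## III. A Lower Bound Obtained from a Scalar Equation

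Define
$$\varphi(u)\triangleq c-u-(m-1)(u-r)^+\quad\text{for }u\le b,\qquad \varphi(u)\triangleq f\quad\text{for }u>b .$$
Since $\varphi(b)=f$, this function is Lipschitz, nonincreasing, and at least $f$. For each real $h$, let $y_h$ be the solution on $[0,L)$ of
$$y_h'(a)=h+\rho\,y_h(a)-\lambda(a)\,\varphi(y_h(a)),\qquad y_h(0)=0. \tag{3}$$
Relations involving derivatives are understood almost everywhere.

*Definition 3.1:* Let $g$ be the infimum of the values $h$ for which $y_h$ reaches the level $b$. Let $T$ be the first age at which $y_g=b$. Let $y$ equal $y_g$ before $T$, and $b$ from $T$ on.

Define $(g_0,\theta,z)$ in the same way as $(g,T,y)$, with the level $r$ in place of $b$. Finally, let $\tau$ be the first age at which $y=r$. Each of these ages is $\infty$ if the level is not reached.

*Remark 3.1:* The triple $(g_0,\theta,z)$ solves the classical age replacement problem [4] with preventive cost $r$ and failure cost $c$.

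The triple $(g,T,y)$ describes a single component which pays $c$ at a failure and $b$ for a planned replacement. At age $a$, it also receives opportunities to be replaced for the price $r$, with intensity $(m-1)\lambda(a)$. This is the intensity it would see if all the other components had age $a$.

*Lemma 3.1:* One has $0<g_0\le g<\infty$ and $\tau\le\theta$. The functions $y$ and $z$ are nondecreasing and Lipschitz, and
$$y'-\rho y+\lambda\varphi(y)\ge g\quad\text{on }[0,L),\qquad\text{with equality before }T. \tag{4}$$
If $T=\infty$ or $\theta=\infty$, then $\lambda$ is bounded and $L=\infty$.

*Theorem 3.1:* For every $\rho\ge0$ and every state $x$,
$$J^*(x)\ge mg+\rho\sum_{i=1}^m y(x_i). \tag{5}$$

The mechanism is the following. An opportunity is worth $\gamma(a)\triangleq(y(a)-r)^+$ to a component of age $a$. Write $\lambda_i=\lambda(x_i)$ and $\gamma_i=\gamma(x_i)$. The gain from opportunities in the $m$ fictitious problems exceeds the gain available in the real system by
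$$(m-1)\sum_i\lambda_i\gamma_i-\sum_{i\ne j}\lambda_j\gamma_i=\sum_{i<j}(\lambda_i-\lambda_j)(\gamma_i-\gamma_j)\triangleq\Gamma(x). \tag{6}$$
Both $\lambda$ and $\gamma$ are nondecreasing, so $\Gamma\ge0$. This is Chebyshev's sum inequality.

*Remark 3.2:* No other symmetric additive function certifies a better bound for a new system. Indeed, for a Lipschitz $u$ with $u(0)=0$, the dynamic programming inequalities which certify the bound $mh+\rho\sum_i u(x_i)$ are
$$\sum_i(u(x_i)-r)^+\le K,\qquad \sum_i\big(u'-\rho u+\lambda(c-u)\big)(x_i)-\sum_{i\ne j}\lambda_j\,(u(x_i)-r)^+\ge mh .$$
At states with equal ages, they say that $u\le b$ and that $u$ is a supersolution of (3). Hence $y_h\le b$. Since $y_h(a)$ increases strictly with $h$ for $a>0$, this forces $h\le g$.

*Remark 3.3:* Sharing a fixed cost among items to obtain a bound is an idea of Atkins and Iyogun [3], and additive lower bounds are studied in general in [1]. Single-component problems with exogenous opportunities appear in [6], and serve as approximations in [22]. What is new here is to tie the intensity of the opportunities to the component's own age, which makes (6) available.

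## IV. Two Replacement Rules and Their Guaranteed Performance

Suppose that $\theta<\infty$, and consider the following rules.

*Group rule $\mu_G$:* Renew the whole system when the largest age reaches $T$. Renew it also at a failure if the largest age, counting the failed component, is at least $\tau$. At any other failure, replace only the failed component.

*Block rule $\mu_N$:* Let $N\ge1$ be an integer and $\Delta=\theta/N$. At each multiple of $\Delta$, replace the components whose age exceeds $\theta-\Delta$; if there are none, do not intervene. At a failure, replace only the failed component.

The first rule has the form obtained by Tahara and Nishida [19] for one unit under minimal repair. The second is a modified block policy [2], [5]. Both are monotone: for a given time and a given failed position, raising the ages can only enlarge the set which is replaced.

Put $\Phi(a)\triangleq e^{-\rho a}\bar F(a)$ and
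$$\nu\triangleq\frac{\int_0^\theta\Phi\lambda}{\int_0^\theta\Phi},\qquad \omega\triangleq\frac{\rho}{e^{\rho\theta}-1}\quad(\omega\triangleq1/\theta\text{ if }\rho=0),\qquad s\triangleq\sqrt{\frac{mr\nu}{K\omega}}. \tag{7}$$

### Algorithm

① Determine $g_0,\theta$ and $g,\tau,T$ from (3).

② If $\theta=\infty$, select the rule which never replaces a working component, and stop.

③ Compute $s$. If $s<1/\sqrt2$, select $\mu_G$.

④ Otherwise select $\mu_N$, where $N\in\{1,2,4,\dots\}$ satisfies $s/\sqrt2\le N\le\sqrt2\,s$.

The number $m$ enters these computations only as a coefficient. The rounding in step ④ is the familiar one from lot sizing [16].

*Theorem 4.1:* Let Assumption 2.1 hold, with $m\ge2$, $K,r,f>0$ and $\rho\ge0$. For a new system, the rule $\mu$ selected by the algorithm satisfies
$$mg\le J^*\le J_\mu\le\Big(1+\frac{3}{\sqrt{8m}}\Big)mg. \tag{8}$$
If $\theta=\infty$, this rule is optimal. If $\theta<\infty$, one has more precisely
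$$J_{\mu_G}\le mg+(K+mr)\nu\le\Big(1+\frac bc\Big)mg, \tag{9}$$
$$J_{\mu_N}\le mg_0+K\omega N+\frac{mr\nu}{N}\qquad\text{for every }N\ge1. \tag{10}$$

*Remarks 4.1:* a) The constant $3/\sqrt8<1.061$ is absolute. The lifetime law, the costs and the discount rate may therefore depend on $m$ in any way.

b) Suppose that $K\ge\alpha mr$, so that an intervention costs at least a fraction $\alpha$ of a full set of components. By (9), the relative error of the group rule is then at most $(1+1/\alpha)/m$.

c) For $\rho=0$, (8) holds from every initial state if the rule is preceded by one renewal of the whole system. For $\rho>0$, that renewal adds $\rho(K+mr)$ to the upper bound, while (5) remains valid. We do not claim (8) from arbitrary states in the discounted case.

## V. Sharpness, and the Limits of Policies with One Age Limit

We distinguish three classes of policies. In each class, the times of the planned interventions may depend on the whole history.

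- An *all-or-nothing* policy replaces, at each intervention, either all working components or none of them.
- A *nonopportunistic* policy never replaces a working component at a failure.
- An *age-limit* policy has a constant $\sigma\ge0$. At each intervention, it replaces exactly those working components whose age is at least $\sigma$.

The rule $\mu_G$ belongs to the first class, $\mu_N$ to the second, and the $(n,N)$ policies to the third.

*Theorem 5.1:* Let $\rho=0$. There is a constant $\kappa>0$ such that the following holds for every sufficiently large $m$.

a) There is a system with $m$ components for which $J^*\ge(1+\kappa/\sqrt m)\,mg$.

b) There is a system with $m$ components for which every policy $\mu$ of the three classes has $J_\mu\ge(1+\kappa/\sqrt m)\,J^*$.

Thus each of the first two inequalities in (8) has a worst-case relative gap of exact order $m^{-1/2}$. No tuning of the parameters of the two rules can improve this order. The theorem does not exclude a better rate, relative to $J^*$, for more elaborate rules.

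*Theorem 5.2:* Let $\rho=0$. For every sufficiently large $m$, there is a system with $m$ components and $K=mr/10$ in which every age-limit policy has
$$J_\mu\ge1.05\,J^*,$$
whereas $J_{\mu_G}\le(1+11/m)J^*$.

*Remark 5.1:* A component installed at a failure is out of step with the others. An age-limit policy may find it too young to replace with the group, and must then risk paying for a separate intervention. The group rule sacrifices the remaining life of this component and keeps the system in step.

## VI. Example: A System with Three Components

Take the data of [10]: $m=3$, $K=r=1$, $f=2$, $\rho=0.1$ and $\lambda(a)=0.02a$. Equation (3) is linear on each side of $\tau$ and can be integrated with the error function. Numerical evaluation gives
$$g\approx0.304,\qquad\tau\approx5.04,\qquad T\approx10.93 .$$

The value function of [10] includes the cost $K+r=2$ of the current intervention. In that normalization, Theorem 3.1 bounds the optimal cost of a new system from below by
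$$2+3g/\rho\approx11.12 .$$
Two-dimensional value iteration in [10] gave $11.148$, with an estimated error of at most $0.021$. The scalar bound is about 0.3 percent below this figure, far closer than (8) guarantees for three components.

The thresholds also agree with the computed policy. That policy replaces components older than about 5 and, on the coarse grid, plans the next intervention for a new system after 10.92 time units.

## APPENDIX
## PROOFS OF THE RESULTS OF SECTIONS III–V

*Proof of Lemma 3.1:* The right side of (3) is Lipschitz in the unknown, locally uniformly in $a$. Hence $y_h$ exists on $[0,L)$ and the comparison principle applies. Moreover, $y_h$ is continuous in $h$, uniformly on compact sets, and strictly increasing in $h$ at each $a>0$.

For $h\le0$ we have $y_h\le0$. For large $h$, $y_h$ reaches $b$, because $\lambda$ is bounded near 0. Thus $0\le g_0\le g<\infty$. It follows that $y_g\ge y_{g_0}$, and so $\tau\le\theta$.

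Suppose that $y_h$ first reaches $b$ at age $t$. We claim that it increases on $[0,t]$. Otherwise $y_h(a+\delta)\le y_h(a)$ for some $a<a+\delta\le t$. Since $\varphi>0$ and $\lambda$ is nondecreasing, $y_h(\cdot+\delta)$ is a subsolution of (3). Comparison on $[a,t-\delta]$ gives $b=y_h(t)\le y_h(t-\delta)$, a contradiction.

On a compact interval of ages preceding $T$, we have $y_h<b$ for all $h$ close to $g$. Letting $h\downarrow g$ shows that $y$ is nondecreasing. By (3), $0\le y'\le g+\rho b$.

Suppose that $T<\infty$ and $\lambda(T)f<g+\rho b$. By right-continuity, $y_g$ exceeds $b$ just after $T$. So does $y_h$ for some $h<g$, contrary to the definition of $g$. Hence $\lambda f\ge g+\rho b$ on $[T,L)$, which proves (4).

If $T=\infty$, then $y'\ge0$ gives $\lambda f\le g+\rho b$. So $\lambda$ is bounded and $L=\infty$.

The same arguments apply to $z$, with the level $r$. Finally, if $g_0=0$, then $z$ is nonpositive and nondecreasing, hence zero. Equation (3) would give $\lambda\equiv0$, which is excluded. ■

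We next derive two identities. Only policies of finite cost need be considered, and for these the interventions have a finite rate.

Angle brackets denote rates. Thus $\langle X\,dt\rangle$ is the rate of a stream of intensity $X$. The symbols $\sum_{\rm fail}$, $\sum_{\rm plan}$ and $\sum_{\rm prev}$ denote amounts collected at failures, at planned interventions and at individual preventive replacements. In the last case, $a$ is the age of the replaced component.

When $\rho=0$, we take all rates along one sequence of horizons. It is chosen so that the average cost tends to its upper limit and the finitely many other averages in use converge. Rates are then linear in the stream.

Position $i$ fails with intensity $\lambda_i$. Hence a predictable amount $X$, collected at its failures, has the rate $\langle\lambda_iX\,dt\rangle$.

Let $u$ be bounded and Lipschitz, with $u(0)=0$. The process $e^{-\rho t}\sum_iu(x_i(t))$ has drift $e^{-\rho t}\sum_i(u'-\rho u)(x_i)$. It loses $e^{-\rho t}u(a)$ whenever a component of age $a$ is replaced. Since $u$ is bounded, the terminal term vanishes from the rates, and
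$$\Big\langle\sum_{\rm prev}u(a)\Big\rangle=\rho\sum_iu(x_i(0))+\Big\langle\sum_i(u'-\rho u-\lambda u)(x_i)\,dt\Big\rangle. \tag{A.1}$$

The cost rate is $\langle\sum_ic\lambda_i\,dt\rangle+\langle\sum_{\rm plan}K\rangle+\langle\sum_{\rm prev}r\rangle$. Combining this with (A.1) gives
$$J_\mu(x(0))=\rho\sum_iu(x_i(0))+\Big\langle\sum_i\big(u'-\rho u+\lambda(c-u)\big)(x_i)\,dt\Big\rangle+\Big\langle\sum_{\rm plan}K\Big\rangle+\Big\langle\sum_{\rm prev}(r-u(a))\Big\rangle. \tag{A.2}$$

*Proof of Theorem 3.1:* Let $\ell\triangleq y'-\rho y+\lambda\varphi(y)-g$. By (4), $\ell\ge0$, and $\ell=0$ before $T$. By (6), the integrand in (A.2) for $u=y$ is
$$mg+\sum_i\ell(x_i)+\Gamma(x)+\sum_{i\ne j}\lambda_j\gamma_i .$$
The last sum has the same rate as the stream which collects, at each failure, the sum of $\gamma_i$ over the working components. Also $\gamma+r-y=(r-y)^+$. Therefore
$$J_\mu(x(0))=mg+\rho\sum_iy(x_i(0))+\Big\langle\Big(\sum_i\ell(x_i)+\Gamma(x)\Big)dt\Big\rangle+\Big\langle\sum_{\rm fail}A\Big\rangle+\Big\langle\sum_{\rm plan}B\Big\rangle, \tag{A.3}$$
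where, with sums over working components only,
$$A\triangleq\sum_{i\text{ kept}}\gamma_i+\sum_{i\text{ replaced}}(r-y(x_i))^+,\qquad B\triangleq\sum_{i\text{ kept}}\frac Km+\sum_{i\text{ replaced}}(b-y(x_i)).$$
Each of $\ell,\Gamma,A,B$ is nonnegative, and (5) follows. ■

The proof of Theorem 4.1 uses three properties of the age replacement problem.

*Lemma A.1:* Let $\theta<\infty$.

a) $g_0\ge c\nu$ and $g_0\ge K\nu+r\omega$.

b) The function $\psi\triangleq\Phi\cdot(r-z)$ satisfies $\psi(a)\le r(1-a/\theta)$ on $[0,\theta]$.

c) Starting from a new system, under any policy of finite cost, the failures at ages below $\theta$ have a rate of at most $m\nu$.

*Proof:* a) On $[0,\theta]$ we have $\Phi'=-(\rho+\lambda)\Phi$ and $(\Phi z)'=\Phi\,(g_0-c\lambda)$. Put $I=\int_0^\theta\Phi$. Integrating both relations gives
$$g_0=c\nu+r\Phi(\theta)/I=(c-r)\nu+r(1/I-\rho).$$
Since $I\le\int_0^\theta e^{-\rho a}da$, we have $1/I-\rho\ge\omega$. Both inequalities follow.

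b) We have $\psi\ge0$, $\psi(0)=r$, $\psi(\theta)=0$, and
$$-\psi'=\Phi\cdot\big(g_0+\rho r-(c-r)\lambda\big).$$
The second factor is nonincreasing. If it were negative at some $a<\theta$, we would get $\psi(\theta)>\psi(a)\ge0$. So $-\psi'$ is a product of two nonnegative nonincreasing functions. Hence $\psi$ is convex and lies below its chord.

c) Let $u(a)=\Phi(a)^{-1}\int_0^a\Phi\,(\nu-\lambda)$ for $a\le\theta$, and $u=0$ afterwards. The integral vanishes at $\theta$, and its integrand can change sign only from positive to negative. Thus $u$ is nonnegative, bounded and Lipschitz. By (A.1),
$$0\le\Big\langle\sum_i\mathbf 1\{x_i<\theta\}\,(\nu-\lambda_i)\,dt\Big\rangle .$$
Since $\langle dt\rangle=1$, the claim follows. ■

*Proof of Theorem 4.1:* The lower bound is Theorem 3.1. The rules considered have finite cost, since their failure intensities are bounded and their planned interventions are separated by a fixed positive time.

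Suppose that $\theta=\infty$. By (A.2) with $u=z$, the selected rule costs $mg_0\le mg$, so it is optimal. From now on, let $\theta<\infty$.

*The group rule.* Call a component *late* if it was installed after the most recent renewal of the whole system, time 0 counting as a renewal. Let $n$ be the current number of late components. Every component which is not late has the largest age in the system. We bound the terms of (A.3).

- No age exceeds $T$, so $\ell$ contributes nothing.
- At a failure without renewal, all ages are below $\tau$, so $A=0$.
- At a failure with renewal, the components which are not late have $y\ge r$, so $A\le rn$.
- At a planned renewal, they have $y=b$, so $B\le bn$.

It remains to treat $\Gamma$, which vanishes when all ages are below $\tau$. In a pair with $x_i>x_j$, component $j$ is late, and the pair contributes at most $\lambda_iK/m$. Hence
$$\Gamma(x)\le\frac Km\,n\;\mathbf 1\{\max_ix_i\ge\tau\}\sum_i\lambda_i .$$
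The right side has the same rate as the stream which collects $nK/m$ at each failure with renewal.

Altogether, $J_{\mu_G}-mg$ is at most the rate of the stream which collects $bn$ at each renewal. A late component is counted at most once, and it was installed earlier, at a failure at an age below $\tau\le\theta$. By Lemma A.1 c),
$$J_{\mu_G}-mg\le bm\nu=(K+mr)\nu .$$
Lemma A.1 a) gives $\nu\le g/c$, which completes (9).

*The block rule.* No age exceeds $\theta$, so (A.2) with $u=z$ gives
$$J_{\mu_N}=mg_0+\Big\langle\sum_{\rm plan}K\Big\rangle+\Big\langle\sum_{\rm prev}(r-z(a))\Big\rangle .$$
There is no planned intervention before time $\theta$, and there are at most $N$ in each interval $[j\theta,(j+1)\theta)$. Their rate is therefore at most $N\omega$.

A component installed at a multiple of $\Delta$ is due for replacement at age exactly $\theta$. It contributes nothing to the last term.

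A component installed at a failure is due at an age $a\in(\theta-\Delta,\theta]$ which is known at installation. Its expected contribution, discounted to that time, is $\psi(a)$. By Lemma A.1 b), this is at most $r/N$. By Lemma A.1 c), such installations have a rate of at most $m\nu$. This proves (10).

*The selection.* Put $W=\sqrt{mr\nu K\omega}$. By Lemma A.1 a),
$$W=\sqrt m\,\sqrt{(K\nu)(r\omega)}\le g\sqrt m/2 .$$
If $s\ge1/\sqrt2$, then (10) gives
$$J_{\mu_N}-mg\le W\Big(\frac Ns+\frac sN\Big)\le\frac{3W}{\sqrt2}\le\frac{3g\sqrt m}{\sqrt8}.$$
If $s<1/\sqrt2$, then $mr\nu=sW\le g\sqrt m/\sqrt8$. Also $K\nu\le g\le2g\sqrt m/\sqrt8$, because $m\ge2$. So (9) gives the same bound, and (8) is proved. ■

The theorems of Section V use one family of systems. Let $\rho=0$, $L=1$, $r=1/m$, $f=\epsilon\triangleq m^{-2}$, and
$$\lambda(a)=\lambda_0+\frac{\mathbf 1\{a\ge1-\epsilon\}}{1-a},\qquad\lambda_0\triangleq\frac\Lambda m. \tag{A.4}$$
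The parameters $\Lambda$ and $K$ are chosen below, always with $\lambda_0\to0$. We take $m$ large. All $o(1)$ and $O(\cdot)$ terms refer to $m\to\infty$ and are uniform over the policies.

The first term of (A.4) is realized by independent Poisson processes of *shocks*, one for each position. They do not depend on the policy, and their total intensity is $\Lambda$. The other failures are *wear-outs*. We use three further terms.

- A *visit* is an intervention not caused by a shock.
- A *removal* is a preventive replacement or the replacement of a worn-out component.
- The *waste* of a removal at age $a$ is $1-a$.

Let $P$, $mR$ and $mU$ be the rates of visits, removals and waste. Then
$$J_\mu\ge\Lambda c+KP+R, \tag{A.5}$$
with equality if no wear-out occurs.

Apply (A.1) to $u(a)=(e^{\lambda_0a}-1)/(e^{\lambda_0}-1)$, and move the wear-outs to the left side. The stream which collects $u(a)$ at removals then has the rate $mR_0$, where
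$$R_0\triangleq\frac{\lambda_0}{e^{\lambda_0}-1}\in[1-\lambda_0,1].$$
Since $1-a\le1-u(a)\le2(1-a)$, we get $R_0+U\le R\le R_0+2U$. Put
$$J_0\triangleq\Lambda c+R_0=\Lambda K+1+O(\lambda_0).$$
We obtain
$$J_\mu\ge J_0+KP+U,\qquad\text{and}\qquad J_\mu\le J_0+KP+2U\ \text{ if no wear-out occurs.} \tag{A.6}$$

Let $S_i(t)$ be the time of the last shock at position $i$, or 0 if there has been none. Let $Z_i(t)$ be the total waste at that position since $S_i(t)$. The age and the waste of a removal add up to 1. Hence the installation time of the current component satisfies
$$t-x_i(t)\equiv S_i(t)-Z_i(t)\pmod 1. \tag{A.7}$$
Each amount of waste stays in $Z_i$ until the next shock at that position, for a mean time $1/\lambda_0$. Therefore
$$\Big\langle\sum_iZ_i\,dt\Big\rangle\le mU/\lambda_0. \tag{A.8}$$

Let $D(t)$ be the supremum, over arcs of the circle $\mathbb R/\mathbb Z$, of the absolute difference between the length of the arc and the fraction of the points $S_i(t)$ lying in it. These points are independent and identically distributed. Each $t-S_i(t)$ is an exponential variable of intensity $\lambda_0$, capped at $t$. Its law modulo 1 is within $\lambda_0+e^{-\lambda_0t}$ of the uniform law in total variation.

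By the Dvoretzky–Kiefer–Wolfowitz inequality [13], the empirical distribution function of $m$ independent samples deviates from the true one by more than $v$ with probability at most $2e^{-2mv^2}$. Thus
$$\limsup_{t\to\infty}\mathbb E\,D(t)=o(1). \tag{A.9}$$

*Lemma A.2:* In the system (A.4), for every age-limit policy $\mu$ there is a number $w\ge0$ such that
$$J_\mu\ge\Lambda K\Big(1+\frac{1-\lambda_0-1/m}{2}\,e^{-w}\Big)+1+\frac{w-1+e^{-w}}{\Lambda}-\epsilon. \tag{A.10}$$

*Proof:* Put $\sigma'=\min(\sigma,1-\epsilon)$ and $w=\Lambda(1-\sigma')$. Every removal occurs at an age in $[\sigma',1)$.

If $\sigma=\sigma'$, a component is replaced no later than the first shock in the system after it reaches age $\sigma'$, and before age 1. If $\sigma>\sigma'$, it serves for at most $\sigma'+\epsilon$. In both cases its expected service time, given the past at installation, is at most
$$\sigma'+\frac{1-e^{-w}}\Lambda+\epsilon=1-q,\qquad q\triangleq\frac{w-1+e^{-w}}\Lambda-\epsilon .$$
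The service periods begun by time $t$ cover $[0,t]$. So the replacement rate per position satisfies
$$R+\lambda_0\ge\frac1{1-q}\ge1+q .$$

We next count visits. Consider a shock at time $v\ge1$. Given this shock, the other shocks still form a Poisson process. Let $t=v-\sigma'+\xi$ be the first shock time in $[v-\sigma',v]$, where $t=v$ is allowed. The variable $\xi$ is exponential with intensity $\Lambda$, capped at $\sigma'$. Hence $\mathbb E\,e^{-\Lambda\xi}\ge1/2$.

Consider the component installed at time $t$ in the position which was hit. If $t<v$, it is almost surely younger than $\sigma'$ at time $v$. So in all cases it is in place after the intervention at $v$, unless its position is hit in $(t,v]$. Given $\xi$, that event has probability at most $\lambda_0+1/m$.

Given the past at time $v$, there is no shock in $(v,t+1]$ with probability $e^{-\Lambda\xi-w}$. In that case, if the component is in place, it is removed at a visit between $v$ and the next shock. Different shocks $v$ give different visits. Therefore
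$$P\ge\tfrac12\Lambda\,(1-\lambda_0-1/m)\,e^{-w}.$$
Since $\Lambda c\ge\Lambda K+\lambda_0$, (A.5) now gives (A.10). ■

We shall also use the elementary inequality
$$\beta e^{-w}+\frac{w-1}{\Lambda}\ge\frac{\ln(\beta\Lambda)}{\Lambda}\qquad(\beta>0,\ w\in\mathbb R). \tag{A.11}$$

*Proof of Theorem 5.1:* a) Take $\Lambda=\sqrt m$ and $K=1/(100\sqrt m)$.

By (4), $y'\ge g-\lambda_0(c-y)$ on $[0,1-\epsilon]$. Integrating, and using $y\le b=(1+K)/m$, gives
$$mg\le\Lambda c+\frac{(1+K)\lambda_0}{e^{\lambda_0(1-\epsilon)}-1}\le J_0+K+O(\epsilon). \tag{A.12}$$

We claim that every policy has $KP+U\ge2K$. Suppose not. Then $P<2$ and $U<2K$. Put $\delta=1/(4\sqrt m)$, and cover the removals by four types.

1. *The waste exceeds $\delta$.* These removals have a rate of at most $mU/\delta\le0.08m$.

2. *The waste is at most $\delta$, and the removal occurs at a shock.* A position spends at most a fraction $\delta$ of the time at ages of $1-\delta$ or more. The rate is therefore at most $\Lambda m\delta=0.25m$.

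3. *The waste is at most $\delta$, and $Z_i>0.1$ just before the removal.* The variable $Z_i$ was constant during the service period just ended, which lasted at least $1-\delta$. By (A.8), the rate is at most $10mU/(\lambda_0(1-\delta))\le(0.2+o(1))m$.

4. *All other removals.* They occur at visits and leave $Z_i\le0.1+\delta$.

Consider a removal of type 4 at time $t$. By (A.7), $S_i(t)$ lies in the arc $[t,t+0.1+\delta]$. Let $t_0\le t$ be the latest multiple of $1/2$. The removed component is older than $1/2$, so $S_i(t)=S_i(t_0)$.

If $D(t_0)\le0.04$, each visit in $[t_0,t_0+1/2)$ thus makes at most $0.15m$ removals of type 4. In any case, this interval contains at most $m$ such removals. By (A.9), their rate is at most $0.15mP+o(m)\le(0.3+o(1))m$.

Adding the four rates gives $R\le0.83+o(1)$. This contradicts $R\ge R_0=1-o(1)$, and proves the claim.

By (A.6), $J^*\ge J_0+2K$. Since $J_0\to1.01$, (A.12) gives $J^*/(mg)\ge1+1/(102\sqrt m)$ for large $m$.

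b) Fix an integer $M\ge2$ with $\sqrt M/32>4\ln M+4$; for instance, $M=10^7$. Take $\Lambda=M\sqrt m$ and $K=1/\sqrt m$, so that $\lambda_0=M/\sqrt m$.

*A comparison policy.* Put $\Delta=(1-\epsilon)/M$ and $\eta=(\ln M)/\Lambda$. The policy holds *rounds*, starting at time 0. The next round is held at the first shock which occurs more than $\Delta-\eta$ after the previous round. If no such shock has occurred after a time $\Delta$, the round is held then, as a planned intervention. Each component is replaced at the $M$th round after its installation, unless it fails earlier.

No age exceeds $1-\epsilon$, so there is no wear-out. Rounds have a rate of at most $M+o(1)$, and each is a visit with probability $e^{-\Lambda\eta}=1/M$. Hence $P\le1+o(1)$.

A removed component has served at least $(M-1)(\Delta-\eta)$, so $R\le2+o(1)$. Its waste is at most $\epsilon+M\eta$, plus $\Delta$ if it was installed at a shock between rounds. Thus
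$$U\le R(\epsilon+M\eta)+\lambda_0\Delta\le\frac{2\ln M+1+o(1)}{\sqrt m}.$$
By (A.6),
$$\sqrt m\,(J^*-J_0)\le4\ln M+3+o(1). \tag{A.13}$$

*All-or-nothing and nonopportunistic policies.* We show that
$$\sqrt m\,(J_\mu-J_0)\ge\sqrt M/32-o(1). \tag{A.14}$$
If $P>\sqrt M$, this follows from (A.6). Suppose that $P\le\sqrt M$.

At a time $t>1$, call a component *regular* if it was installed at a removal. Each other component was installed at a shock to its own position in $(t-1,t]$. The expected number of those is at most $\Lambda=o(m)$.

Let $n(t)$ be the number of distinct installation times of the regular components. In both classes, each such time is a visit in $(t-1,t]$, except possibly for the latest renewal of the whole system. The time average of $\mathbb E\,n(t)$ is thus at most $1+P\le2\sqrt M$. By Markov's inequality, the event $n(t)\le4\sqrt M$ has a time-averaged probability of at least $1/2$.

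Put $\zeta=1/(8\sqrt M)$. By (A.7), a regular component with $Z_i\le\zeta$ has $S_i(t)$ in one of $n(t)$ arcs of length $\zeta$. On the event $n(t)\le4\sqrt M$, there are at most $m(1/2+4\sqrt M\,D(t))$ such components. With (A.9), this gives
$$\Big\langle\sum_iZ_i\,dt\Big\rangle\ge\zeta m\,(1/4-o(1)).$$
By (A.8), $U\ge\lambda_0\zeta(1/4-o(1))$. Together with (A.6), this proves (A.14).

*Age-limit policies.* By (A.10), and by (A.11) with $\beta=M/3$,
$$J_\mu-J_0\ge\frac{\ln(M\Lambda/3)}{\Lambda}-O(\lambda_0).$$
So $\sqrt m\,(J_\mu-J_0)\ge(\ln m)/(2M)-O(1)$, and (A.14) holds for this class also.

By (A.13), (A.14) and the choice of $M$, every policy of the three classes has $J_\mu-J^*\ge1/\sqrt m$ for large $m$. Also $J^*\le M+2$. Both parts of the theorem therefore hold with $\kappa=1/(M+2)$. ■

*Proof of Theorem 5.2:* Take $\Lambda=10$ and $K=1/10$. By (A.10) and (A.11), every age-limit policy has
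$$J_\mu\ge2+0.6\,e^{-w}+\frac{w-1}{10}-o(1)\ge2+\frac{\ln6}{10}-o(1),$$
which exceeds $2.179$ for large $m$.

For comparison, renew the whole system at the first shock which occurs more than $0.93$ after the previous renewal. If there is no such shock within a time $1-\epsilon$, renew it then. At the other shocks, replace only the failed component. By the renewal-reward theorem, this policy gives
$$J^*\le1+\frac{1+0.1\,e^{-0.7}}{0.93+0.1\,(1-e^{-0.7})}+o(1),$$
which is below $2.071$ for large $m$. The first claim follows from $2.179/2.071>1.05$.

Finally, $b/c\le(1.1/m)/0.1=11/m$, so (9) gives the second claim. ■

## References

[1] D. Adelman and A. J. Mersereau, "Relaxations of weakly coupled stochastic dynamic programs," *Oper. Res.*, vol. 56, pp. 712–727, 2008.

[2] T. W. Archibald and R. Dekker, "Modified block-replacement for multiple-component systems," *IEEE Trans. Reliability*, vol. 45, pp. 75–83, 1996.

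[3] D. Atkins and P. Iyogun, "A lower bound on a class of coordinated inventory/production problems," *Oper. Res. Lett.*, vol. 6, pp. 63–67, 1987.

[4] R. E. Barlow and F. Proschan, *Mathematical Theory of Reliability*. New York: Wiley, 1965.

[5] M. Berg and B. Epstein, "A modified block replacement policy," *Naval Res. Logist. Quart.*, vol. 23, pp. 15–24, 1976.

[6] R. Dekker and M. C. Dijkstra, "Opportunity-based age replacement: Exponentially distributed times between opportunities," *Naval Res. Logist.*, vol. 39, pp. 175–190, 1992.

[7] R. Dekker and I. F. K. Roelvink, "Marginal cost criteria for preventive replacement of a group of components," *Eur. J. Oper. Res.*, vol. 84, pp. 467–480, 1995.

[8] R. Dekker, R. E. Wildeman, and F. A. van der Duyn Schouten, "A review of multi-component maintenance models with economic dependence," *Math. Methods Oper. Res.*, vol. 45, pp. 411–435, 1997.

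[9] A. Haurie and P. L'Ecuyer, "A stochastic control approach to group preventive replacement in a multicomponent system," *IEEE Trans. Automat. Contr.*, vol. AC-27, pp. 387–393, 1982.

[10] ——, "Approximation and bounds in discrete event dynamic programming," *IEEE Trans. Automat. Contr.*, vol. AC-31, pp. 227–235, 1986.

[11] D. Koutas and D. Straub, "Branching out: Prognostics-based replacement policies for series systems," arXiv:2607.27899, 2026.

[12] E. Laksman, A.-B. Strömberg, and M. Patriksson, "The stochastic opportunistic replacement problem, part III: Improved bounding procedures," *Ann. Oper. Res.*, vol. 292, pp. 711–733, 2020.

[13] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, pp. 1269–1283, 1990.

[14] S. Özekici, "Optimal periodic replacement of multicomponent reliability systems," *Oper. Res.*, vol. 36, pp. 542–552, 1988.

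[15] R. Radner and D. W. Jorgenson, "Opportunistic replacement of a single part in the presence of several monitored parts," *Management Sci.*, vol. 10, pp. 70–84, 1963.

[16] R. Roundy, "98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems," *Management Sci.*, vol. 31, pp. 1416–1430, 1985.

[17] S.-H. Sheu and J.-P. Jhang, "A generalized group maintenance policy," *Eur. J. Oper. Res.*, vol. 96, pp. 232–247, 1997.

[18] T. Sun, Q. Zhao, P. B. Luh, and R. N. Tomastik, "Optimization of joint replacement policies for multipart systems by a rollout framework," *IEEE Trans. Autom. Sci. Eng.*, vol. 5, no. 4, 2008.

[19] A. Tahara and T. Nishida, "Optimal replacement policy for minimal repair model," *J. Oper. Res. Soc. Japan*, vol. 18, pp. 113–124, 1975.

[20] F. A. van der Duyn Schouten and S. G. Vanneste, "Analysis and computation of $(n,N)$-strategies for maintenance of a two-component system," *Eur. J. Oper. Res.*, vol. 48, pp. 260–274, 1990.

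[21] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Prob.*, vol. 27, pp. 637–648, 1990.

[22] D. J. D. Wijnmalen and J. A. M. Hontelez, "Coordinated condition-based repair strategies for components of a multi-component maintenance system with discounts," *Eur. J. Oper. Res.*, vol. 98, pp. 52–63, 1997.

[23] Z. Zhu, Y. Xiang, and B. Zeng, "Multi-component maintenance optimization: A stochastic programming approach," arXiv:1907.00902, 2019.
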